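# THE COLD LIMIT OF RAO-BLACKWELLIZED STRAIGHT-THROUGH ESTIMATORS ON ARBITRARY POLYTOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent subsets, trees and matchings are often sampled by maximizing a random linear function over a polytope, and trained by differentiating a tempered relaxation of the maximizer. For the simplex with Gumbel noise and softmax, the Rao-Blackwellized straight-through estimator is known to have a zero-temperature limit, ZGR. We prove that the limit exists for every polytope, every continuous strongly convex regularizer and a broad class of noise densities. It is an explicit sum over the edges at the sampled vertex. It is unbiased for quadratic losses if and only if the regularizer is minimized at the midpoint of each edge. For binary structures with the Gibbs relaxation, we bound the distance to the limit at every temperature $t$, uniformly in the dimension and the logits. For matroids of rank $r$ the bound is $O(r^2t)$, and this order is attained. We also obtain two one-pass estimators for matroids: a closed form that equals ZGR at rank one, and an estimator with a dimension-free second moment.

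## 1 INTRODUCTION

Many discrete latent variables are combinatorial objects, such as a set of experts, a spanning tree or a matching. They have too many states to enumerate. A common way to sample them is to perturb a score vector and call a combinatorial solver (Papandreou & Yuille, 2011; Berthet et al., 2020). Learning then requires the gradient of an expected loss with respect to the scores.

Score-function estimators of this gradient are unbiased but need variance reduction (Struminsky et al., 2021). The alternative is to backpropagate through a relaxation. Gumbel-Softmax (Jang et al., 2017; Maddison et al., 2017) does this for categorical variables, and stochastic softmax tricks (Paulus et al., 2020) do it for polytopes. Their straight-through versions keep the discrete sample in the forward pass. The Gumbel-Rao estimator, GR (Paulus et al., 2021), also averages the softmax Jacobian over all noise consistent with that sample.

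Our starting point is the ZGR paper (Anonymous; see also Shekhovtsov, 2023). Its main theorem computes the zero-temperature limit of GR, which turns out to be unbiased for quadratic losses. ReinMax (Liu et al., 2023) reaches the same formula from the trapezoidal rule, and Wang & Bui (2026) study variants with lower variance. Hooper & Shekhovtsov (2026) derive minimum-variance weights under bias constraints for integer and one-hot variables. He & Wu (2026) construct least-norm weights of a prescribed polynomial order from the moments of the distribution. Such moments are generally unavailable for the output of a perturbed solver. To our knowledge, no cold limit has been established beyond simplices and their products.

**Table 1:** Results on the cold limit.

| | ZGR paper | This work |
|---|---|---|
| Domain | simplex | any polytope |
| Noise | independent Gumbel | any locally Lipschitz density with integrable gradient |
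| Relaxation | softmax | any continuous strongly convex regularizer |
| First-order term in $t$ | two categories | any number of categories |
| Error at fixed $t$ | none | $O(r^2t)$ for matroids, sharp |
| Unbiased for | quadratics | losses quadratic along edges, under a necessary and sufficient condition |

Theorem 1 gives the general limit and Theorem 2 characterizes when it is unbiased. Theorem 3 quantifies the convergence, and is new even for the simplex. Theorem 4 and Propositions 2 and 3 turn the limit into estimators that need one backward pass through the loss. On subsets of a $d$-element set, one of them improves on the variance of the existing ZGR formula by a factor of order $d$.

## 2 BACKGROUND

Let $P\subset\mathbb R^d$ be a polytope with vertex set $\mathcal X$, $|\mathcal X|\ge2$. It need not be full-dimensional. We write $x\sim y$ when $[x,y]$ is an edge. Given scores $\theta\in\mathbb R^d$ and noise $G$, let

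$$U=\theta+G,\qquad X=\arg\max_{x\in\mathcal X}\langle U,x\rangle,\qquad p(x)=\mathbb P(X=x).$$

Throughout, $G$ has a locally Lipschitz density $\rho$ with $\int\|\nabla\rho\|<\infty$, and $\rho_\theta(u)=\rho(u-\theta)$. This covers independent Gumbel, logistic, Laplace and triangular noise, as well as nondegenerate correlated Gaussian noise.

The loss $\mathcal L$ is differentiable near $P$, and the row vector $J(x)$ is its derivative at $x$. We want to estimate $J_\theta=\frac{d}{d\theta}\mathbb E\,\mathcal L(X)$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ sums the absolute entries of a vector or matrix.

**Relaxation** Let $\Omega:P\to\mathbb R$ be continuous and strongly convex. Following Paulus et al. (2020), set

$$x_t(u)=\arg\max_{z\in P}\big\{\langle u,z\rangle-t\,\Omega(z)\big\}.\tag{1}$$

This map is Lipschitz, so its Jacobian $\partial x_t$ exists almost everywhere. In the *Gibbs relaxation*, $-\Omega(z)$ is the largest entropy of a distribution on $\mathcal X$ with mean $z$. Then $x_t(u)$ is the mean of the law $q(x)\propto e^{\langle u,x\rangle/t}$.

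**GR** The straight-through estimator is $J(X)\,\partial x_t(U)$. Conditioning on $X$ keeps its mean and gives

$$J^t=J(X)W_t(X),\qquad W_t(x)=\mathbb E[\partial x_t(U)\mid X=x].\tag{2}$$

The simplex with independent standard Gumbel noise and the Gibbs relaxation gives GR.

**ZGR** In that special case, Theorem 1 of the ZGR paper states, with $p_j=p(e_j)$, that

$$\lim_{t\to0}W_t(e_i)=\tfrac12\sum_{j\ne i}p_j(e_j-e_i)(e_j-e_i)^{\mathsf T}.\tag{3}$$

That paper also gives a formula for arbitrary embeddings. Treating a whole structure as one category, it reads

$$J^{\rm flat}=\tfrac12J(X)\Big[\tfrac{d\mu}{d\theta}+(X-\mu)\tfrac{d\log p(X)}{d\theta}\Big],\qquad\mu=\mathbb EX.\tag{4}$$

It is unbiased for quadratics. As we will see, it is in general different from the limit of (2).

## 3 METHOD

We first refine (3) on the simplex, then treat general polytopes, and then specialize to the structures used in practice. All proofs are in Appendix A.

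### 3.1 Categorical Case

The ZGR paper expands GR in $t$ for two categories. The expansion extends to any number of categories with a uniform remainder.

**Proposition 1.** *For GR, $W_t(e_i)=\sum_{\{j,k\}}c_{jk}(e_j-e_k)(e_j-e_k)^{\mathsf T}$, summed over unordered pairs. For distinct $i,j,k$ and $t\le\frac12$,*

$$\begin{aligned}c_{ij}&=p_j\Big[\tfrac12+t\big((1-2p_j)\log2-(1-p_i-p_j)\log\tfrac83\big)+O(t^2)\Big],\\ c_{jk}&=p_jp_k\Big[2t\log\tfrac43+O(t^2)\Big].\end{aligned}\tag{5}$$

*The implied constants are absolute.*

The limit comes from near-ties between two categories, while near-ties among three enter at order $t$. On a general polytope, two-way ties correspond to edges.

### 3.2 General Polytope Case

Let $N_x$ be the cone of vectors $u$ for which $x$ maximizes $\langle u,\cdot\rangle$. Its facets are the *walls* $\Gamma_{xy}=N_x\cap N_y$ for $y\sim x$, with outer unit normals $(y-x)/\|y-x\|$. With $S$ denoting surface measure, define

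$$w_{xy}=\frac1{\|y-x\|}\int_{\Gamma_{xy}}\rho_\theta\,dS,\qquad \alpha_{xy}=\arg\min_{s\in[0,1]}\Omega\big(x+s(y-x)\big).\tag{6}$$

The *flux* $w_{xy}=w_{yx}$ does not depend on the regularizer. The *split* $\alpha_{xy}=1-\alpha_{yx}$ depends on neither the noise nor the scores.

**Theorem 1 (Cold limit).** *For every $\theta$ and every vertex $x$ with $p(x)>0$, the matrix $W_t(x)$ converges as $t\to0$ to*

$$\boxed{W_0(x)=\frac1{p(x)}\sum_{y\sim x}\alpha_{xy}\,w_{xy}\,(y-x)(y-x)^{\mathsf T}.}\tag{7}$$

For GR we have $w_{e_ie_j}=p_ip_j$ and $\alpha_{e_ie_j}=\frac12$, so (7) reduces to (3). Write $J^0=J(X)W_0(X)$, and call $\Omega$ *balanced* if every split equals $\frac12$.

**Corollary 1.** *All balanced regularizers have the same cold limit. They include:*

1. *the Gibbs regularizer on any polytope;*
2. *$\|z-c\|^2$, when all vertices are equidistant from $c$;*
3. *$\sum_i\omega(z_i)$, when $\mathcal X\subset\{0,1\}^d$ and either all vertices have the same number of ones or $\omega(s)=\omega(1-s)$.*

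For example, on permutation matrices the Sinkhorn, Euclidean and Gibbs relaxations have one common limit. Balance is also exactly what makes the limit unbiased.

**Theorem 2.** *For any fixed noise density, the following are equivalent.*

1. *$\Omega$ is balanced.*
2. *For all $\theta$, $J^0$ is unbiased for every loss whose restriction to each edge is a polynomial of degree at most two.*
3. *For all $\theta$, $J^0$ is unbiased for the single loss $\frac12\|z\|^2$.*

The condition can fail for a natural choice. Take $\Omega(z)=\|z\|^2$ and binary vertices. An edge that turns on $a$ coordinates and turns off $b$ has split $b/(a+b)$. So whenever the structures have different sizes, the limit is biased for a quadratic loss at some $\theta$. Centering the regularizer at $(\frac12,\dots,\frac12)$ removes this bias.

Boundary integrals for the *true* gradient are known (Lee et al., 2018), as are edge sums for smoothed support functions (arXiv:2612.22624). Theorem 1 determines how the conditional Jacobian divides each boundary term between its two sides. Equal division gives the trapezoidal rule, which is the reading of ZGR due to Liu et al. (2023).

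### 3.3 Binary Structures

From now on $\mathcal X\subset\{0,1\}^d$, the regularizer is balanced, and the noise is i.i.d. standard Gumbel or i.i.d. standard logistic. We delete coordinates that are constant on $\mathcal X$. Suppose that each structure has at most $r$ ones and that adjacent vertices differ in at most $D$ coordinates. One can always take $D=2r$.

**Theorem 3 (Rate).** *For the Gibbs relaxation, every $\theta$ and every $t>0$,*

$$\mathbb E\|W_t(X)-W_0(X)\|_1\le645\,Dr^2t.\tag{8}$$

*For the $r$-subsets of $2r$ elements, where $D=2$, with $r\ge2$, $\theta=0$ and Gumbel noise,*

$$\liminf_{t\to0}\ t^{-1}\,\mathbb E\|W_t(X)-W_0(X)\|_1\ge(r-1)^2/14.\tag{9}$$

The bound (8) does not depend on $d$, on $|\mathcal X|$ or on the smallest probability. We have not optimized its constant.

**Corollary 2.** *Suppose $s\mapsto\mathcal L(x+s(y-x))$ has third derivative bounded by $M$ on $[0,1]$ for every edge. For the Gibbs relaxation and $t\ge0$,*

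$$\|\mathbb EJ^t-J_\theta\|_1\le\tfrac1{12}rM+645\,Dr^2t\max_x\|J(x)\|_\infty.$$

The fluxes in (7) can be hard to compute, but they can be sampled. We condition on all but one noise coordinate, as in smoothed perturbation analysis (Gong & Ho, 1987).

Let $x^{i,b}$ be the best structure among those whose $i$-th coordinate is $b$. It depends only on the other scores $U_{-i}$. There is a threshold $\tau_i(U_{-i})$ such that $X=x^{i,1}$ when $U_i>\tau_i$ and $X=x^{i,0}$ when $U_i<\tau_i$. With $f_i$ and $F_i$ the density and cdf of $U_i$, define

$$J_i^{\rm flip}=\tfrac12h_i\,J(X)(x^{i,1}-x^{i,0}),\qquad h_i=\begin{cases}f_i(\tau_i)/(1-F_i(\tau_i))&\text{if }X_i=1,\\ f_i(\tau_i)/F_i(\tau_i)&\text{if }X_i=0.\end{cases}\tag{10}$$

**Proposition 2.** *We have $\mathbb E[J^{\rm flip}\mid X]=J^0$ and*

$$\mathbb E\|J^0\|^2\le\mathbb E\|J^{\rm flip}\|^2\le\tfrac r4\max_{x\sim y}|J(x)(y-x)|^2.$$

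The estimator needs one backward pass through the loss and at most $d$ additional solver calls.

### 3.4 Matroid Case

Let $\mathcal X$ be the set of bases of a matroid of rank $r$, such as the $r$-subsets of a set or the spanning trees of a graph. Every edge vector of $P$ has the form $e_j-e_i$ (Gelfand et al., 1987), so $D=2$. A multilinear polynomial has degree at most two along such an edge. By Theorem 2, $J^0$ is therefore unbiased for quadratics and for **multilinear losses of every degree**.

The greedy algorithm finds $X$ by choosing elements $b=(b_1,\dots,b_r)$ in decreasing order of $U$. Put

$$B_k=\operatorname{span}(b_1,\dots,b_k)\setminus\operatorname{span}(b_1,\dots,b_{k-1}),\qquad \lambda_j=e^{\theta_j},\qquad \Lambda_k=\sum_{l\ge k}\sum_{j\in B_l}\lambda_j.$$

Struminsky et al. (2021) condition score-function estimators on such execution traces. The same conditioning gives a closed form for the cold limit.

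**Theorem 4 (Closed form).** *With Gumbel noise, $J(X)\,\mathbb E[\partial x_t(U)\mid b]$ converges as $t\to0$ to*

$$\boxed{J^{\rm greedy}=\frac12\sum_{k=1}^r\Big(\sum_{l\le k}\frac1{\Lambda_l}\Big)\sum_{j\in B_k}\lambda_j\big(J_j(X)-J_{b_k}(X)\big)(e_j-e_{b_k})^{\mathsf T}.}\tag{11}$$

*Moreover, $\mathbb E[J^{\rm greedy}\mid X]=J^0$.*

For $r=1$ this is ZGR. Given the sets $B_k$, it takes $O(d)$ operations. For subsets, $B_k=\{b_k\}$ when $k<r$, and $B_r$ contains all remaining elements. For spanning trees, $B_k$ consists of the graph edges between the two components merged in step $k$ of Kruskal's algorithm.

In a matroid, the difference in (10) is $x^{i,1}-x^{i,0}=e_i-e_{j(i)}$ for an exchange partner $j(i)$, and $\tau_i=U_{j(i)}$. For subsets, the partner is the element of rank $r+1$ if $i$ is selected and the element of rank $r$ otherwise. So (10) also costs $O(d)$ there.

**Proposition 3.** *Let the noise be logistic. For every matroid, every $\theta$ and every loss,*

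$$\|J^0\|^2\le\mathbb E\big[\|J^{\rm flip}\|^2\mid X\big]\le\|J(X)\|^2.$$

*In contrast, take the $r$-subsets of $d=2r$ elements, $\theta=0$, and a linear loss with $\|J\|=1$ and $\sum_iJ_i=0$. Then $J^{\rm flat}$ has total variance $(1+o(1))\,d/64$ as $d\to\infty$.*

## 4 DISCUSSION / CONCLUSION

The existence of a cold limit is a geometric fact that requires neither Gumbel noise nor softmax. The noise sets the flux through each wall, and the regularizer sets how the two adjacent vertices share it. The factor $\frac12$ in ZGR is the position of the entropy maximum on an edge.

Some questions remain open. The rate (8) is proved for the Gibbs relaxation, and we do not know whether its dependence on $D$ is optimal. We do not claim that our estimators have minimum variance in the sense of Hooper & Shekhovtsov (2026). We have not tested their training performance.

## REFERENCES

Anonymous. Cold Rao-Blackwellized straight-through Gumbel-Softmax gradient estimator. Manuscript. Cited theorem numbers refer to this version.

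Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. In *NeurIPS*, 2020.

I. M. Gelfand, R. M. Goresky, R. D. MacPherson, and V. V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics*, 1987.

W.-B. Gong and Y.-C. Ho. Smoothed (conditional) perturbation analysis of discrete event dynamical systems. *IEEE Transactions on Automatic Control*, 1987.

D. He and L. Wu. Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786, 2026.

J. Hooper and A. Shekhovtsov. Generalized and optimal straight-through estimators. In *AISTATS*, 2026.

E. Jang, S. Gu, and B. Poole. Categorical reparameterization with Gumbel-Softmax. In *ICLR*, 2017.

W. Lee, H. Yu, and H. Yang. Reparameterization gradient for non-differentiable models. In *NeurIPS*, 2018.

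L. Liu, C. Dong, X. Liu, B. Yu, and J. Gao. Bridging discrete and backpropagation: Straight-through and beyond. In *NeurIPS*, 2023.

C. J. Maddison, A. Mnih, and Y. W. Teh. The Concrete distribution: A continuous relaxation of discrete random variables. In *ICLR*, 2017.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields. In *ICCV*, 2011.

M. B. Paulus, D. Choi, D. Tarlow, A. Krause, and C. J. Maddison. Gradient estimation with stochastic softmax tricks. In *NeurIPS*, 2020.

M. B. Paulus, C. J. Maddison, and A. Krause. Rao-Blackwellizing the straight-through Gumbel-Softmax gradient estimator. In *ICLR*, 2021.

A. Shekhovtsov. Cold analysis of Rao-Blackwellized straight-through Gumbel-Softmax gradient estimator. In *ICML*, 2023.

K. Struminsky, A. Gadetsky, D. Rakitin, D. Karpushkin, and D. Vetrov. Leveraging recursive Gumbel-Max trick for approximate inference in combinatorial spaces. In *NeurIPS*, 2021.

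*Unbiased first-order randomized smoothing for differentiable simulators.* arXiv:2612.22624, 2026.

D. Wang and T. D. Bui. Beyond ReinMax: Low-variance gradient estimators for discrete latent variables. arXiv:2603.08257, 2026.

## A PROOFS

We write $\sigma(s)=1/(1+e^{-s})$ and $s_-=\max(-s,0)$.

### A.1 Categorical Case

**Proof of Proposition 1.** With $y=x_t(U)$, the softmax Jacobian is $t^{-1}\sum_{\{j,k\}}y_jy_k(e_j-e_k)(e_j-e_k)^{\mathsf T}$. Hence $c_{jk}=\mathbb E[y_jy_k]/t$. All expectations in this proof are conditional on $X=e_i$.

Normalize $\theta_j=\log p_j$ and set $T_j=e^{-U_j}$. Conditionally, $T_i$ and the differences $T_j-T_i$ are independent exponentials with rates $1$ and $p_j$. For a set $A$ of $n\le3$ indices other than $i$, the gaps $(U_i-U_j)_{j\in A}$ therefore have joint survival function $1/R(s)$, where

$$R(s)=1+\sum_{j\in A}p_j(e^{s_j}-1).$$

Their density is $n!\,(\prod_Ap_j)\,e^{|s|}R(s)^{-n-1}$, with $|s|=\sum_As_j$. Since $1\le R(s)\le e^{|s|}$, it equals $n!\,(\prod_Ap_j)\,(1+O(|s|e^{|s|}))$.

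Put $a_j=e^{-(U_i-U_j)/t}$. For $t\le\frac12$ and any function with $|\Phi(a)|\le2\prod_Aa_j$, a change of variables gives

$$\mathbb E\,\Phi=n!\,t^n\Big(\prod_Ap_j\Big)\Big(\int_{(0,1)^n}\Phi\prod_A\frac{da_j}{a_j}+O(t)\Big).\tag{12}$$

Let $\psi(s)=(1+s)^{-2}$, so that $|\psi'|\le2$ and $|\psi''|\le6$ on $[0,\infty)$. For $j,k\ne i$,

$$y_jy_k=a_ja_k\psi\Big(\sum_{l\ne i}a_l\Big)=a_ja_k\psi(a_j+a_k)+O\Big(\sum_{l\ne i,j,k}a_ja_ka_l\Big).$$

Applying (12) and $\int_0^1\!\int_0^1\psi(a+a')\,da\,da'=\log\frac43$ gives the formula for $c_{jk}$.

For $c_{ij}$, add the variables $a_k$, $k\ne i,j$, one at a time. The bound on $\psi''$ gives

$$y_iy_j=a_j\psi(a_j)+\sum_ka_j\big[\psi(a_j+a_k)-\psi(a_j)\big]+O\Big(\sum_{k<l}a_ja_ka_l\Big).$$

A single gap has density $p_j(1+(1-2p_j)s+O(s^2e^s))$. Also $e^{-s}\psi(e^{-s})=\sigma'(s)$, $\int_0^\infty\sigma'=\frac12$ and $\int_0^\infty s\sigma'(s)\,ds=\log2$. So the first term has mean $tp_j(\frac12+(1-2p_j)t\log2+O(t^2))$. For the second term, use (12) with

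$$\int_0^1\!\!\int_0^1\frac{\psi(a+a')-\psi(a)}{a'}\,da\,da'=\int_0^1\Big(\frac1{2(2+a')}-\frac1{1+a'}\Big)da'=-\tfrac12\log\tfrac83.$$

The last term has mean $O(p_jt^3)$ by (12). Adding the three proves (5). □

### A.2 General Polytope Case

Let $x_0(u)$ be the minimizer of $\Omega$ on the face of $P$ that maximizes $\langle u,\cdot\rangle$.

**Lemma A.1.** *Let $C\subseteq N_x$ be a full-dimensional polyhedron with outer unit normal $n$. Then*

$$\lim_{t\to0}\int_C\rho_\theta\,\partial x_t\,du=\int_{\partial C}\rho_\theta\,(x_0-x)\,n^{\mathsf T}dS.\tag{13}$$

*Proof.* We first verify the classical fact that $x_t(u)\to x_0(u)$ for every $u$. Optimality in (1) gives

$$0\le\langle u,x_0-x_t\rangle\le t\big(\Omega(x_0)-\Omega(x_t)\big).$$

Since $\Omega$ is bounded and continuous, every cluster point of $x_t$ lies on the optimal face and has $\Omega$-value at most $\Omega(x_0)$. By strict convexity, it equals $x_0$.

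Next, $\int_H\rho_\theta\,dS\le\int\|\nabla\rho\|<\infty$ for every hyperplane $H$. Indeed, $\rho_\theta$ is integrable on almost every line normal to $H$. On such a line, its value at $H$ is at most the integral of the absolute value of its derivative. Integrating over $H$ gives the bound.

For any bounded Lipschitz map $g$, we now have

$$\int_C\rho_\theta\,\partial g\,du=\int_{\partial C}\rho_\theta\,g\,n^{\mathsf T}dS-\int_Cg\,\nabla\rho_\theta^{\mathsf T}du.\tag{14}$$

To see this, apply the Gauss–Green formula to $\chi(u/R)\rho_\theta g$, where $\chi$ is a smooth compactly supported cutoff equal to one near zero. The derivative of the cutoff contributes $O(1/R)$, and the other terms converge by dominated convergence as $R\to\infty$.

Take $g=x_t-x$. It is bounded by the diameter of $P$, tends to zero in the interior of $C$, and tends to $x_0-x$ on $\partial C$. Dominated convergence on the right side of (14) gives (13). □

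**Proof of Theorem 1.** Apply Lemma A.1 with $C=N_x$. The integral on the left is $p(x)W_t(x)$. In the relative interior of $\Gamma_{xy}$ the optimal face is $[x,y]$, so $x_0-x=\alpha_{xy}(y-x)$. The normal there is $(y-x)/\|y-x\|$. Summing over walls gives (7). □

Since $\rho$ and $\nabla\rho$ are integrable, the map $\theta\mapsto\rho_\theta$ is differentiable in $L^1$. Taking $g=1$ in (14) therefore gives

$$\frac{dp(x)}{d\theta}=-\int_{N_x}\nabla\rho_\theta^{\mathsf T}du=-\sum_{y\sim x}w_{xy}(y-x)^{\mathsf T}.\tag{15}$$

For the simplex with Gumbel noise this yields $w_{e_ie_j}=-\partial p_i/\partial\theta_j=p_ip_j$, as stated after Theorem 1.

**Proof of Corollary 1.** The first claim follows from (7). For the list, it suffices to show that $\Omega(x+s(y-x))$ is invariant under $s\mapsto1-s$.

In case 1, a distribution whose mean lies on an edge is supported on its endpoints, so the function is $s\log s+(1-s)\log(1-s)$. In case 2, it is a quadratic with equal values at $0$ and $1$. In case 3, it is $a\,\omega(s)+b\,\omega(1-s)$ plus a constant, where either $a=b$ or $\omega$ is symmetric. □

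**Proof of Theorem 2.** If $p(x)=0$, the continuous density $\rho_\theta$ vanishes on $N_x$, and so do the fluxes at $x$. We may therefore sum over all edges. Write $\ell(s)=\mathcal L(x+s(y-x))$. Grouping (7) and (15) by unordered edges gives

$$\mathbb EJ^0-J_\theta=\sum_{\{x,y\}}w_{xy}\Big[\alpha_{xy}\ell'(0)+(1-\alpha_{xy})\ell'(1)-\ell(1)+\ell(0)\Big](y-x)^{\mathsf T}.\tag{16}$$

The bracket vanishes when $\alpha_{xy}=\frac12$ and $\ell$ has degree at most two. Thus 1 implies 2, and 2 clearly implies 3.

For the loss in 3, the bracket is $(\frac12-\alpha_{xy})\|y-x\|^2$. The bias is then $\beta(\theta)=\int\rho(u-\theta)\,d\nu(u)$, where $\nu$ is the vector measure

$$\nu=\sum_{\{x,y\}}\big(\tfrac12-\alpha_{xy}\big)\|y-x\|\,(y-x)^{\mathsf T}\,S|_{\Gamma_{xy}}.$$

Let $\eta$ be continuous with compact support. The function $z\mapsto\int\eta(v-z)\,d\nu(v)$ is bounded and continuous. The same integral with absolute values is also bounded, which justifies Fubini's theorem below. The walls are cones of dimension $d-1$, so for $s>0$,

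$$s^{1-d}\int\beta(\theta)\,\eta(\theta/s)\,d\theta=\mathbb E\int\eta(v-G/s)\,d\nu(v).$$

If $\beta\equiv0$, letting $s\to\infty$ gives $\int\eta\,d\nu=0$ for every $\eta$. Hence $\nu=0$. Distinct walls overlap only in $S$-null sets, so every $\alpha_{xy}$ equals $\frac12$. □

### A.3 Binary Structures

Write $\bar F=1-F$. Both noise laws, and all their translates, satisfy

$$f'\ge-f,\qquad f\le\bar F,\qquad|f'|\le\bar F,\qquad f^2\le F\bar F^2.\tag{17}$$

For the logistic law this follows from $f=F\bar F$ and $f'=(1-2F)f$. For the Gumbel law put $a=e^{-s}$, so that $F=e^{-a}$, $f=ae^{-a}$ and $f'=(a-1)f$. Then use $\max(a,a^2)\le e^a-1$ and $a\le2\sinh(a/2)$. In particular, $\log\bar F$ is 1-Lipschitz.

Fix a coordinate $i$. Write $V=U_{-i}$, and drop $i$ from $x^{i,b}$, $\tau_i$, $f_i$ and $F_i$.

**Lemma A.2.** *Almost surely $x^0\sim x^1$. For an edge with $x_i\ne y_i$, the flux is $w_{xy}=\mathbb E\big[f(\tau)\mathbf 1\{\{x^0,x^1\}=\{x,y\}\}\big]$. Consequently,*

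$$p(x)W_0(x)e_i=\tfrac12\sum_{b=0}^1\mathbb E\big[\mathbf 1\{x^b=x\}\,f(\tau)\,(x^1-x^0)\big].\tag{18}$$

*Proof.* If $x_i\ne y_i$, then $N_x\cap N_y$ is the graph $u_i=\tau(v)$ over the set of $v$ for which $x$ and $y$ are optimal in their respective classes. For a nonadjacent pair this set has dimension at most $d-2$, so it has probability zero. For an adjacent pair, $dS=\|y-x\|\,dv$ on the graph, which gives the flux. Substitute it into (7). Edges with $x_i=y_i$ do not contribute to column $i$, and on the other edges $(y-x)(y_i-x_i)=x^1-x^0$. □

The next lemma says that a cold Gibbs law is close to its mode. Its use of coordinate thresholds follows the isolation lemma of Mulmuley et al. (1987). We need it for dependent scores.

**Lemma A.3.** *Let $\mathcal Y\subset\{0,1\}^n$ be nonempty, with at most $r$ ones per vector, and let adjacent vertices of its convex hull differ in at most $D$ coordinates. Let $V$ have a positive density with $\pi(v+se_l)\ge e^{-2s}\pi(v)$ for all $v$, $l$ and $s\ge0$. Let $q(z)\propto e^{\langle V,z\rangle/t}$ on $\mathcal Y$ have mode $y$ and mean $m$, and set $\varepsilon=-\log q(y)$. For $t\le\frac14$,*

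$$\mathbb E\varepsilon\le32rt,\qquad\mathbb E\|m-y\|_1\le37Drt.$$

*Proof.* Constant coordinates contribute nothing and are ignored. Fix $l$ and condition on $V_{-l}$. Let $g$ and $Q$ be the conditional density and survival function of $V_l$. Integrating the hypothesis over $s$ gives $g\le2Q$, so $\log Q$ is 2-Lipschitz.

We have $m_l=\sigma((V_l-a)/t)$ for some $a=a(V_{-l})$. Also $g(a+ts)\le2Q(a)e^{s_-/2}$, and the binary entropy satisfies $H(\sigma(s))\le(1+|s|)e^{-|s|}$. Conditionally on $V_{-l}$, therefore,

$$\mathbb EH(m_l)\le2tQ(a)\int(1+|s|)e^{-|s|+s_-/2}ds=16tQ(a)\le32t\,\mathbb Em_l.$$

Subadditivity of entropy gives $\mathbb EH(q)\le32rt$. Moreover,

$$H(q)=\varepsilon+\langle V,y-m\rangle/t,\tag{19}$$

and both terms are nonnegative. This proves the first claim.

For the second, define the margin $\gamma_l=\langle V,y\rangle-\max_{z_l\ne y_l}\langle V,z\rangle$. It equals $|V_l-a'|$, where $a'(V_{-l})$ is the threshold at which $y_l$ changes. Conditionally on $V_{-l}$,

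$$\mathbb P(\gamma_l\le t)\le(e^{2t}-e^{-2t})Q(a')\le5t\,\mathbb Ey_l.$$

The edges at $y$ generate the tangent cone, so $m-y=\sum_{z\sim y}\beta_z(z-y)$ with $\beta_z\ge0$. For each neighbor $z$, we have $\gamma_l\le\langle V,y-z\rangle$ on each of the at most $D$ coordinates where $z$ and $y$ differ. It follows that $\sum_l\gamma_l|m_l-y_l|\le D\langle V,y-m\rangle$. Splitting the coordinates according to whether $\gamma_l\le t$ gives

$$\|m-y\|_1\le\#\{l:\gamma_l\le t\}+D\langle V,y-m\rangle/t.$$

By (19), the expectation is at most $5rt+32Drt\le37Drt$. □

**Proof of Theorem 3, upper bound.**

*Reduction to one coordinate.* Let $m^b$ be the Gibbs mean conditional on $z_i=b$. Let $e^{-\varepsilon_b}$ be the probability of $x^b$ under that conditional law. These quantities depend only on $V$. Put $\delta=\varepsilon_0-\varepsilon_1$ and $\tau'=\tau+t\delta$. Comparing the partition functions of the two classes gives

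$$x_t(U)=m^0+\sigma\big((U_i-\tau')/t\big)(m^1-m^0).$$

Let $\xi$ be an independent standard logistic variable, and define

$$A_1=\mathbb E_\xi\big[f(\tau'+t\xi)\mathbf 1\{\tau'+t\xi>\tau\}\big].$$

Define $A_0$ with the opposite inequality. Differentiating in $U_i$ and then integrating over $U_i$ gives

$$p(x)W_t(x)e_i=\sum_b\mathbb E\big[\mathbf 1\{x^b=x\}A_b(m^1-m^0)\big].\tag{20}$$

Subtract (18), take norms and sum over $x$. Since $\|x^1-x^0\|_1\le D$ almost surely, the column error $E_i=\mathbb E\|(W_t(X)-W_0(X))e_i\|_1$ satisfies

$$E_i\le\mathbb E\Big[(A_0+A_1)\sum_b\|m^b-x^b\|_1+D\sum_b\big|A_b-\tfrac12f(\tau)\big|\Big].\tag{21}$$

*Bounds given $V$.* Assume $t\le\frac14$ and set $\zeta(V)=\bar F(\min(\tau,\tau'))$. By (17), both $f$ and $|f'|$ are at most $\zeta e^{\xi_-/4}$ on the segment between $\tau$ and $\tau'+t\xi$. This segment has length at most $t(|\delta|+|\xi|)$.

The logistic density is at most $e^{-|s|}$, so $\mathbb Ee^{\xi_-/4}\le\frac12+\frac43<2$ and $\mathbb E|\xi|e^{\xi_-/4}\le1+\frac{16}9<3$. Also $\mathbb P_\xi(\tau'+t\xi>\tau)=\sigma(\delta)$, which is within $|\delta|/4$ of $\frac12$. Thus $A_0+A_1\le2\zeta$ and

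$$\begin{aligned}\sum_b\big|A_b-\tfrac12f(\tau)\big|&\le\mathbb E_\xi|f(\tau'+t\xi)-f(\tau)|+\tfrac12f(\tau)|\delta|\\&\le\zeta\big(2t|\delta|+3t+\tfrac12|\delta|\big)\le\zeta(\varepsilon_0+\varepsilon_1+3t).\end{aligned}$$

*Change of measure.* Keeping the weight $\zeta$ is what removes the dependence on $d$. The derivatives of $\tau$ and $\tau'$ in $v_l$ are $x_l^0-x_l^1$ and $m_l^0-m_l^1$, so both thresholds are 1-Lipschitz in each coordinate. Hence so is $\log\zeta$. Together with $f_l'\ge-f_l$, this shows that the density

$$\pi(v)\propto\zeta(v)\prod_{l\ne i}f_l(v_l)$$

satisfies the hypothesis of Lemma A.3. Each class $\{z\in\mathcal X:z_i=b\}$ is the vertex set of a face of $P$, so it inherits the bounds $r$ and $D$. Applying the lemma under $\pi$ gives

$$\mathbb E[\zeta\varepsilon_b]\le32rt\,\mathbb E\zeta,\qquad\mathbb E\big[\zeta\|m^b-x^b\|_1\big]\le37Drt\,\mathbb E\zeta.$$

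Substitution into (21) yields $E_i\le(148+64+3)Drt\,\mathbb E\zeta$. Finally,

$$\mathbb E\zeta\le\mathbb E\bar F(\tau)+\mathbb E\bar F(\tau')\le\mathbb EX_i+2\,\mathbb E\,x_t(U)_i.$$

The right side sums over $i$ to at most $3r$. This proves (8) for $t\le\frac14$.

*Larger temperatures.* For any $t$, (17) gives $A_0+A_1\le\mathbb E_\xi\bar F(\tau'+t\xi)=\mathbb E[x_t(U)_i\mid V]$. Since $\|m^1-m^0\|_1\le2r$, equation (20) gives $\mathbb E\|W_t(X)\|_1\le2r^2$. Likewise, (18) gives $\mathbb E\|W_0(X)\|_1\le Dr$. For $t>\frac14$ their sum is at most $12Dr^2t$. □

**Proof of Theorem 3, lower bound.** The Jacobian is $\partial x_t=\operatorname{Cov}_q(z)/t$. Put $a_j=e^{U_j/t}$ and let $Z$ be the partition function. For $i\ne l$, let $\mathsf e_k$ denote the elementary symmetric polynomials in the weights other than $a_i$ and $a_l$. Newton's inequality gives

$$\operatorname{Cov}_q(z_i,z_l)=a_ia_l(\mathsf e_{r-2}\mathsf e_r-\mathsf e_{r-1}^2)/Z^2\le0.$$

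If $i$ and $l$ are both selected, then $W_0(X)_{il}=0$, because no edge at $X$ changes both. The covariances all have the same sign, so conditional averaging causes no cancellation. Writing $(k)$ for the index of the $k$-th largest score, we get

$$\mathbb E\|W_t(X)-W_0(X)\|_1\ge\tfrac2t\,\mathbb E\big|\operatorname{Cov}_q(z_{(r-1)},z_{(r)})\big|.\tag{22}$$

In the integral over the order statistics, substitute $U_{(r-1)}-U_{(r)}=ta$ and $U_{(r)}-U_{(r+1)}=tb$. This contributes a factor $t^2$. Keep $U_{(r-1)}$ and the remaining order statistics fixed and let $t\to0$.

The limiting Gibbs law selects the first $r-2$ elements and two of the next three. It omits one of those three with probabilities proportional to $(e^{-a-b},e^{-b},1)$. The absolute covariance thus converges to

$$\kappa(a,b)=\frac{e^{-a-2b}}{(1+e^{-b}+e^{-a-b})^2},\qquad\int_0^\infty\!\!\int_0^\infty\kappa=\iint_{0<s<s'<1}\frac{ds\,ds'}{(1+s+s')^2}=\tfrac12\log\tfrac43.$$

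The density of the order statistics converges to its value at zero gaps. Integrating that value over the remaining variables gives the joint density of the two gaps at $(0,0)$.

To compute it, note that $T_{(k)}=e^{-U_{(k)}}$ are the increasing order statistics of $2r$ standard exponentials. The two spacings after $T_{(r-1)}$ are independent exponentials with rates $r+1$ and $r$, independent of $T_{(r-1)}$. The density at $(0,0)$ is therefore $r(r+1)\,\mathbb ET_{(r-1)}^2$. This is at least $(r-1)^2/4$, because $\mathbb ET_{(r-1)}\ge(r-1)/(2r)$.

By Fatou's lemma and (22), the limit inferior in (9) is at least $\frac14(r-1)^2\log\frac43\ge(r-1)^2/14$. □

**Proof of Corollary 2.** The bracket in (16) is the error of the trapezoidal rule for $\int_0^1\ell'$, so its absolute value is at most $M/12$. By Lemma A.2 and (17),

$$\sum_{\{x,y\}}w_{xy}|y_i-x_i|=\mathbb Ef_i(\tau_i)\le\mathbb EX_i.$$

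Summing over $i$ gives $\|\mathbb EJ^0-J_\theta\|_1\le rM/12$. Now apply (8) and $\|JA\|_1\le\|J\|_\infty\|A\|_1$. □

**Proof of Proposition 2.** By the definition of $h_i$,

$$\mathbb E[h_i\mathbf 1\{X=x\}\mid V]=f(\tau)\sum_b\mathbf 1\{x^b=x\}.$$

Comparison with (18) gives

$$W_0(x)e_i=\tfrac12\,\mathbb E[h_i(x^1-x^0)\mid X=x],\tag{23}$$

which proves the first claim. By (17),

$$\mathbb E[h_i^2\mid V]=\frac{f(\tau)^2}{F(\tau)\bar F(\tau)}\le\bar F(\tau)=\mathbb E[X_i\mid V].$$

Hence $\sum_i\mathbb Eh_i^2\le r$. Since $[x^0,x^1]$ is almost surely an edge at $X$, the bound for $J^{\rm flip}$ follows. Jensen's inequality gives the bound for $J^0$. □

### A.4 Matroid Case

**Proof of Theorem 4.** Fix an ordered basis $b$ with indicator vector $x$. Up to a null set, the greedy algorithm returns $b$ exactly on the cone

$$C=\{u:\ u_{b_1}\ge\dots\ge u_{b_r},\ \ u_j\le u_{b_k}\text{ for all }k\text{ and }j\in B_k\setminus\{b_k\}\}\subseteq N_x.$$

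We apply Lemma A.1 to $C$. At almost every point of a facet, exactly one pair of coordinates is equal. Every edge of the optimal face is orthogonal to $u$, so it must exchange that pair. There are two kinds of facets.

On a facet $u_{b_k}=u_{b_{k+1}}$, both elements belong to $x$ and cannot be exchanged. Thus $x_0=x$ and the facet contributes nothing.

On a facet $u_j=u_{b_k}$ with $j\in B_k\setminus\{b_k\}$, the sets $\{b_1,\dots,b_{k-1},j\}$ and $\{b_1,\dots,b_k\}$ have the same span. So $x+e_j-e_{b_k}$ is a second optimal basis, and balance gives $x_0-x=\frac12(e_j-e_{b_k})$. The facet contributes

$$\tfrac12(e_j-e_{b_k})(e_j-e_{b_k})^{\mathsf T}\cdot\tfrac1{\sqrt2}\int_{\rm facet}\rho_\theta\,dS.$$

The coordinate $u_j$ occurs in only one constraint of $C$. The scalar factor above is therefore the integral defining $\mathbb P(b)$, with $F_j(u_{b_k})$ replaced by $f_j(u_{b_k})=\lambda_je^{-u_{b_k}}F_j(u_{b_k})$. It equals $\mathbb P(b)\,\lambda_j\,\mathbb E[T_k\mid b]$, where $T_k=e^{-U_{b_k}}$.

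Set $T_0=0$ and $\Lambda_{r+1}=0$. Integrating out the unselected elements shows that the conditional density of $T_1<\dots<T_r$ is proportional to

$$\exp\Big(-\sum_k(\Lambda_k-\Lambda_{k+1})T_k\Big)=\exp\Big(-\sum_k\Lambda_k(T_k-T_{k-1})\Big).$$

The increments are independent exponentials, so $\mathbb E[T_k\mid b]=\sum_{l\le k}1/\Lambda_l$. Dividing (13) by $\mathbb P(b)$ and multiplying by $J(x)$ gives (11).

Each basis has finitely many orders, so averaging over them commutes with $t\to0$. This gives $\mathbb E[J^{\rm greedy}\mid X]=J^0$. □

**Proof of Proposition 3.** For logistic noise, $h_i$ is either $F_i(\tau_i)$ or $\bar F_i(\tau_i)$, so $0\le h_i\le1$. By (23),

$$W_0(x)e_i=\tfrac12\,\mathbb E[h_i(e_i-e_{j(i)})\mid X=x].$$

The columns of $W_0(x)$ sum to zero. The matrix is symmetric by (7), so its rows also sum to zero. For every $l$, this says that

$$\sum_i\mathbb E[h_i\mathbf 1\{j(i)=l\}\mid X=x]=\mathbb E[h_l\mid X=x]\le1.$$

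Writing $J=J(x)$ and using $h_i^2\le h_i$, we obtain

$$\mathbb E\big[\|J^{\rm flip}\|^2\mid X=x\big]\le\tfrac12\sum_i\mathbb E\big[h_i(J_i^2+J_{j(i)}^2)\mid X=x\big]\le\|J\|^2.$$

Jensen's inequality gives the bound on $J^0$.

In the example, $\mu=(\frac12,\dots,\frac12)$. By permutation symmetry, the score $d\log p(x)/d\theta$ takes one value on selected coordinates and another on the rest. Its entries sum to zero, because a common shift of $\theta$ does not change $p$. So the score equals $c(x-\mu)^{\mathsf T}$ for a constant $c$, and

$$\frac{d\mu}{d\theta}=c\Sigma,\qquad\Sigma=\operatorname{Cov}(X)=\frac d{4(d-1)}\Big(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}d\Big).$$

A diagonal entry gives $c/4=\partial\mu_i/\partial\theta_i=\mathbb Ef(\tau_i)$. Here $\tau_i$ is the median of $2r-1$ standard logistic variables, so $\mathbb Ef(\tau_i)\to f(0)=\frac14$ and $c\to1$.

Formula (4) becomes $J^{\rm flat}=\frac c2\big[J\Sigma+J(X-\mu)(X-\mu)^{\mathsf T}\big]$. Since $\|X-\mu\|^2=d/4$, its total variance is

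$$\frac{c^2}4\Big(\frac d4\,J\Sigma J^{\mathsf T}-\|J\Sigma\|^2\Big)=(1+o(1))\frac d{64}.\qquad\square$$
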